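# A short proof of asymptotic normality for accelerated Monte Carlo estimation under monotonicity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousquet (2012) estimates $p=P(g(\mathbf X)\le 0)$, for a monotonic function $g$, by drawing each new point uniformly where the sign of $g$ is still unknown. His main theorem states that the resulting maximum likelihood estimator is asymptotically normal, with variance given by the inverse Fisher information. A short proof is given here. Since only one of the two bounds on $p$ moves at each step, the assumed symmetry of the bounds forces every increment of the score to be negligible. The distribution function of the estimator is then obtained from the sign of the score at a deterministic point. Of the three original hypotheses, the first is weakened and the third is removed.

**Résumé.** On donne une preuve courte de la normalité asymptotique de l'estimateur de Bousquet (2012). Une seule des deux bornes sur $p$ varie à chaque tirage, si bien que l'hypothèse de symétrie rend négligeables les accroissements du score. Le signe du score en un point déterministe fournit alors la loi limite. L'une des trois hypothèses initiales est affaiblie et une autre est supprimée.

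## 1. Introduction

In structural reliability, the risk of failure of a system is often measured by
$$p=P(g(\mathbf X)\le 0),$$
where $\mathbf X$ is a random input and $g$ an expensive computer code. With $n$ calls to $g$, the usual Monte Carlo estimator has variance $p(1-p)/n$, which is too large to be useful when $p$ is small. If $g$ is monotonic, each call reveals the sign of $g$ on a whole box. De Rocquigny (2009) used this fact to enclose $p$ between two bounds that hold with certainty.

Bousquet (2012) combined these bounds with uniform sampling in the undecided region, and introduced a maximum likelihood estimator (MLE) of $p$. Its asymptotic normality is Theorem 3.1 of that article. Later work addresses the approximation of the limit state surface (Bousquet, Klein & Moutoussamy, 2018) and conservative bounds (Bousquet, 2024). I know of no other proof of the theorem.

The original argument follows the classical scheme for dependent observations (Crowder, 1976). It starts from strong consistency. It then checks a Lindeberg condition through a covariance bound, a fourth-moment lemma and the Toeplitz lemma. Finally, it passes from the score to the estimator by the mean value theorem, which calls for a law of large numbers for the second derivative and for an extra hypothesis.

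The present article replaces these steps by two remarks. The first is that consecutive terms of the conditional information have a ratio tending to 1, because the two bounds never move together. The Lindeberg sum is then exactly zero with probability tending to 1. The second is that the score is decreasing, so that the MLE is at most $q$ exactly when the score at $q$ is nonpositive. This second device is classical: see Huber (1964) for monotone estimating equations, and Hjort & Pollard (1993) for related convexity arguments. The only substantial result quoted is the standard martingale central limit theorem, which the original proof also uses.

Section 2 describes the sampling scheme. Section 3 states the results, and Section 4 compares the two arguments. The proofs are in the Appendix.

## 2. Material

The model, the likelihood and the martingale structure of the score are those of Bousquet (2012). What is needed about them is derived again here.

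### 2.1. Assumptions and sampling scheme

Let $\mathbb U=[0,1]^d$ be ordered by $\mathbf x\preceq\mathbf y$ when $x_i\le y_i$ for all $i$.

**Assumption 1.** The input $\mathbf X$ is uniform on $\mathbb U$, and $g:\mathbb U\to\mathbb R$ is measurable and nondecreasing for $\preceq$.

After a deterministic initial design, $g$ is evaluated at random points $\mathbf x_1,\mathbf x_2,\dots$ Write $\xi_k=\mathbf 1_{\{g(\mathbf x_k)\le0\}}$ and $\mathcal F_k=\sigma(\mathbf x_1,\dots,\mathbf x_k)$. After step $k$, let $\mathbb U_k^-$ be the set of points lying below some evaluated point where $g\le 0$. Let $\mathbb U_k^+$ be the set of points lying above some evaluated point where $g>0$. Monotonicity gives
$$p_k^-:=\operatorname{Vol}(\mathbb U_k^-)\ \le\ p\ \le\ 1-\operatorname{Vol}(\mathbb U_k^+)=:p_k^+ .$$

**Assumption 2.** The initial design satisfies $p_0^->0$ and $p_0^+<1$. Given $\mathcal F_{k-1}$, the point $\mathbf x_k$ is uniform on $\mathbb U\setminus(\mathbb U_{k-1}^-\cup\mathbb U_{k-1}^+)$.

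For $k\ge1$, define the $\mathcal F_{k-1}$-measurable variables
$$a_k=p-p_{k-1}^-,\qquad b_k=p_{k-1}^+-p,\qquad m_k=\min(a_k,b_k),\qquad \omega_k=\frac1{a_kb_k}.$$
The sequences $(a_k)$, $(b_k)$ and $(m_k)$ are nonincreasing. An evaluation enlarges only one of the two sets $\mathbb U_{k-1}^\pm$, so for every $k$,
$$a_{k+1}=a_k\quad\text{or}\quad b_{k+1}=b_k. \tag{1}$$

Throughout, $\mathrm E[\omega_k]$ is taken to be finite for every $k$, and in particular $m_k>0$ almost surely. This adds nothing to the original theorem, whose hypothesis (i), recalled below, cannot hold otherwise.

### 2.2. Conditional moments

The undecided region before step $k$ has volume $a_k+b_k$, and its part where $g\le0$ has volume $a_k$. Hence $P(\xi_k=1\mid\mathcal F_{k-1})=a_k/(a_k+b_k)$.

Put $p_k=p_{k-1}^+$ if $\xi_k=1$, and $p_k=p_{k-1}^-$ otherwise. Then $p_k-p$ equals $b_k$ or $-a_k$, with conditional probabilities proportional to $a_k$ and $b_k$ respectively. Therefore
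$$\mathrm E[p_k-p\mid\mathcal F_{k-1}]=0,\qquad \mathrm E[(p_k-p)^2\mid\mathcal F_{k-1}]=\frac1{\omega_k},\qquad \omega_k|p_k-p|\le\frac1{m_k}. \tag{2}$$

## 3. The maximum likelihood estimator and its limit law

The likelihood of a candidate value $q\in[p_{n-1}^-,p_{n-1}^+]$ is
$$L_n(q)=\prod_{k=1}^n\frac{(q-p_{k-1}^-)^{\xi_k}\,(p_{k-1}^+-q)^{1-\xi_k}}{p_{k-1}^+-p_{k-1}^-}.$$
In the open interval, $\ell_n=\log L_n$ is strictly concave, with derivative (the *score*)
$$\ell_n'(q)=\sum_{k=1}^n\tilde\omega_k(q)\,(p_k-q),\qquad \tilde\omega_k(q)=\frac1{(q-p_{k-1}^-)(p_{k-1}^+-q)}. \tag{3}$$
Thus $L_n$ has a unique maximizer $\hat p_n$ on the closed interval, which is the root of $\ell_n'$ whenever a root exists. By concavity, for every $q$ in the open interval,
$$\hat p_n\le q\iff\ell_n'(q)\le0. \tag{4}$$

Write $\hat J_n(q)=\sum_{k=1}^n\tilde\omega_k(q)$, and note that $\tilde\omega_k(p)=\omega_k$. By (2), the terms of $\ell'_n(p)$ are orthogonal, so the Fisher information is
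$$J_n=\mathrm E[\ell_n'(p)^2]=\sum_{k=1}^n\mathrm E[\omega_k]=\mathrm E[\hat J_n(p)].$$

Theorem 3.1 of Bousquet (2012) asserts that $J_n^{1/2}(\hat p_n-p)$ is asymptotically standard normal under the following hypotheses.

- **(i)** $n^{-\delta}\big(\hat J_n(p)-J_n\big)\xrightarrow{\mathbb P}0$ for every $\delta\ge1$.
- **(ii)** $b_n/a_n\xrightarrow{\mathbb P}1$.
- **(iii)** $(1-\lambda_n)(\hat p_n-p)/m_{n+1}\xrightarrow{\mathbb P}0$, where $\lambda_n\in\,]0,1[$ is deterministic and tends to 1.

Since $\omega_k\ge1$, one has $J_n\ge n$. Hence (i) implies

- **(i′)** $\hat J_n(p)/J_n\xrightarrow{\mathbb P}1$.

The key lemma says that both bounds are far from $p$ on the scale of the standard error.

**Lemma 1.** *Under* (ii), $m_n^2\,\hat J_n(p)\xrightarrow{\mathbb P}\infty$.

**Theorem 3.1.** *Under* (i′) *and* (ii), *and in particular under* (i)–(iii),
$$J_n^{1/2}\,(\hat p_n-p)\xrightarrow{\ \mathcal L\ }\mathcal N(0,1).$$

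The next two statements are not used to prove the theorem. The first recovers Bousquet's conclusions on variance reduction and robustness.

**Proposition 3.1.** *With $\gamma_0=[(p_0^+-p_0^-)/p_0^-]^2$,*
$$J_n^{-1}\le\Big(\sum_{k=1}^n\frac1{\mathrm E[a_kb_k]}\Big)^{-1}\le\frac{a_1b_1}n<\frac{\min\{p(1-p),\ p^2\gamma_0\}}{n}.$$

The second shows that (iii) follows from the other hypotheses, and provides computable confidence intervals.

**Proposition 3.2.** *Under* (i′) *and* (ii),
$$\frac{\hat p_n-p}{m_{n+1}}\xrightarrow{\mathbb P}0\qquad\text{and}\qquad \hat J_n(\hat p_n)^{1/2}\,(\hat p_n-p)\xrightarrow{\ \mathcal L\ }\mathcal N(0,1).$$

In particular, with probability tending to 1, $\hat p_n$ lies in the open interval and solves $\ell_n'=0$. The theorem therefore also holds if the MLE is defined as this root, as in the original article, whatever value it is given when there is no root.

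## 4. Discussion

The proof uses the design only through (1), (2) and the monotonicity of the bounds. It needs neither the convergence of the bounds nor a preliminary proof of consistency.

*Comparison with the original argument.* Three points that are not fully justified in the original proof are also settled.

- The equivalence $J_n\sim J_{n-1}$ is inferred there from $\mathrm E[\omega_n]<\infty$, although finiteness does not exclude geometric growth. Lemma 1 supplies the required negligibility of the last term.
- Hypothesis (iii), stated for deterministic $\lambda_n\to1$, is applied there to the random point given by the mean value theorem. No intermediate point appears here.
- The likelihood equation is said there always to have an interior root, which fails for $n=1$. Proposition 3.2 gives a root with probability tending to 1.

*Remaining assumptions.* Like the original theorem, Theorem 3.1 is conditional. Finding geometric conditions on the limit state surface that ensure (i′) and (ii) is a separate problem. It is not addressed here, nor are the second-order fluctuations of the estimated variance.

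## Appendix A. Proofs

The martingale central limit theorem is used in the following form (Hall & Heyde, 1980, Corollary 3.1; see also Brown, 1971).

> Let $(\mathcal F_k)$ be a filtration. For $1\le k\le n$, let $Y_{n,k}$ be square integrable and $\mathcal F_k$-measurable, with $\mathrm E[Y_{n,k}\mid\mathcal F_{k-1}]=0$. Suppose that, for every $\varepsilon>0$,
> $$\sum_{k=1}^n\mathrm E[Y_{n,k}^2\mid\mathcal F_{k-1}]\xrightarrow{\mathbb P}1\quad\text{and}\quad\sum_{k=1}^n\mathrm E\big[Y_{n,k}^2\mathbf 1_{\{|Y_{n,k}|>\varepsilon\}}\mid\mathcal F_{k-1}\big]\xrightarrow{\mathbb P}0 .$$
> Then $\sum_{k=1}^nY_{n,k}\xrightarrow{\mathcal L}\mathcal N(0,1)$.

The second sum is called the Lindeberg sum.

**Proof of Lemma 1.** Put $r_n=b_n/a_n$. By (1), the ratio $\omega_{n-1}/\omega_n$ equals either $r_n/r_{n-1}$ or $r_{n-1}/r_n$. Hence (ii) gives
$$\frac{\omega_{n-1}}{\omega_n}\xrightarrow{\mathbb P}1\qquad\text{and}\qquad m_n^2\,\omega_n=\min(r_n,1/r_n)\xrightarrow{\mathbb P}1. \tag{5}$$
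For any fixed integer $K\ge1$, it follows that
$$m_n^2\,\hat J_n(p)\ \ge\ m_n^2\,(\omega_n+\omega_{n-1}+\dots+\omega_{n-K+1})\xrightarrow{\mathbb P}K .$$
Since $K$ is arbitrary, the lemma is proved. ∎

**Proof of Theorem 3.1.** Fix $t\in\mathbb R$ and put $h_n=tJ_n^{-1/2}$. Lemma 1 and (i′) give
$$m_nJ_n^{1/2}\xrightarrow{\mathbb P}\infty. \tag{6}$$
Thus $h_n/m_n\xrightarrow{\mathbb P}0$, and the event $A_n=\{m_n>2|h_n|\}$ has probability tending to 1.

For $k\le n$, define
$$\rho_{n,k}=\frac{\tilde\omega_k(p+h_n)}{\omega_k}=\frac1{(1+h_n/a_k)(1-h_n/b_k)}\qquad\text{if } m_k>2|h_n|, \tag{7}$$
and $\rho_{n,k}=0$ otherwise. This variable is $\mathcal F_{k-1}$-measurable and lies in $[0,4]$. Since $m_k\ge m_n$, on $A_n$ all the $\rho_{n,k}$ lie between $(1+|h_n|/m_n)^{-2}$ and $(1-|h_n|/m_n)^{-2}$. So (i′) yields
$$\frac1{J_n}\sum_{k=1}^n\rho_{n,k}^{\,s}\,\omega_k\xrightarrow{\mathbb P}1\qquad(s=1,2). \tag{8}$$

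Put $Y_{n,k}=J_n^{-1/2}\rho_{n,k}\,\omega_k\,(p_k-p)$. By (2), these are square integrable martingale differences, and the sum of their conditional variances is the left side of (8) with $s=2$. Also by (2),
$$|Y_{n,k}|\le\frac4{m_kJ_n^{1/2}}.$$
This bound is $\mathcal F_{k-1}$-measurable and nondecreasing in $k$. The Lindeberg sum therefore vanishes on the event $\{m_nJ_n^{1/2}\ge4/\varepsilon\}$, whose probability tends to 1 by (6). Hence $\sum_kY_{n,k}\xrightarrow{\mathcal L}\mathcal N(0,1)$.

On $A_n$, the point $p+h_n$ lies in $]p_{n-1}^-,p_{n-1}^+[$, and (3) reads
$$J_n^{-1/2}\,\ell_n'(p+h_n)=\sum_{k=1}^nY_{n,k}-\frac t{J_n}\sum_{k=1}^n\rho_{n,k}\,\omega_k .$$
Call the right side $Z_n$. By (8) with $s=1$, $Z_n\xrightarrow{\mathcal L}\mathcal N(-t,1)$. By (4), the events $\{\hat p_n\le p+h_n\}$ and $\{Z_n\le0\}$ coincide on $A_n$. Consequently
$$P\big(J_n^{1/2}(\hat p_n-p)\le t\big)=P(Z_n\le0)+o(1)\longrightarrow\Phi(t),$$
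where $\Phi$ is the standard normal distribution function. ∎

**Proof of Proposition 3.1.** Jensen's inequality and monotonicity give $\mathrm E[\omega_k]\ge1/\mathrm E[a_kb_k]\ge1/(a_1b_1)$. Summing over $k$ proves the first two inequalities. For the last one, note that $a_1<p$, $b_1<1-p$, and $4a_1b_1\le(a_1+b_1)^2=(p_0^-)^2\gamma_0\le p^2\gamma_0$. ∎

**Proof of Proposition 3.2.** Theorem 3.1 and (6) give $e_n:=|\hat p_n-p|/m_n\xrightarrow{\mathbb P}0$. By (5), $m_{n+1}/m_n\xrightarrow{\mathbb P}1$, which proves the first assertion.

When $e_n<1$, the identity in (7), with $\hat p_n-p$ in place of $h_n$, gives
$$(1+e_n)^{-2}\le\frac{\hat J_n(\hat p_n)}{\hat J_n(p)}\le(1-e_n)^{-2}.$$
Hence $\hat J_n(\hat p_n)/J_n\xrightarrow{\mathbb P}1$ by (i′). The second assertion follows from Theorem 3.1 and Slutsky's lemma. ∎
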